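\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\kp}{$\mbox{K-sets}^+$}
\newcommand{\Da}{\Delta_{\mathrm{a}}}

\begin{document}

\title{\kp: a Short Proof of Convergence and the Performance Guarantee
by Moving the Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Chang, Chang,
Lee and Liou on the \kp\ algorithm. The theorem says that the algorithm
stops at a local optimum for every symmetric similarity measure, and that
in a semi-metric space any two of its output sets are clusters when viewed
in isolation. We derive both assertions from the fact that the algorithm
does not depend on the choice of an origin. With the origin at the point
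being moved, a move changes nothing in the objective function except two
denominators, and this gives the convergence. With the origin at the center
of the union of two output sets, the performance guarantee follows by
inspecting signs. The proof starts from the definitions and uses no earlier
result.
\end{abstract}

{\bf keywords:} Clustering; semi-metric spaces; Hartigan's method

\section{Introduction}

A common way to cluster a data set is to start from some partition and to
reassign points until no improvement is found (see e.g., the review
\cite{Jain}). Algorithms of this kind include Lloyd's algorithm
\cite{Lloyd}, Hartigan's method and its variants \cite{Hartigan,TV,CS}, the
k-groups algorithms \cite{LR,FRV}, and the K-sets algorithm \cite{Ksets}.
They are usually studied under a geometric assumption, such as a positive
semi-definite kernel or the triangular inequality.

In \cite{Kplus}, Chang, Chang, Lee and Liou introduced the \kp\ algorithm,
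which needs neither assumption. Their main theorem
\cite[Theorem 7]{Kplus} has two parts: convergence to a local optimum, and
the guarantee that any two output sets are clusters in isolation. The first
part rests on a formula for the gain from moving one point. In a Euclidean
space, this is the formula behind Hartigan's method \cite{Hartigan}, and it
can be derived from the bias-variance decomposition \cite{TV}. In
\cite{Kplus}, and likewise in \cite[Theorem 2.1]{LR}, it is obtained by
expanding and regrouping the contributions of the two affected sets; see
\cite{FRV} for a weighted kernel version. For the second part, the only
proof we know is that of \cite{Kplus}, which follows the theory in
\cite{Ksets}. It rewrites the assignment rule in terms of the dual
semi-metric, proves a weak nonnegativity property, and deduces an inequality
among average distances. It then appeals to a characterization of clusters
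\cite[Theorem 3]{Kplus}, for whose proof the reader is referred to
\cite{Ksets}.

Our first contribution is a proof of the gain formula with no expansion or
regrouping. We place the origin at the point being moved. That point then
contributes nothing to any sum, and only the sizes of the two sets change.

Our second contribution is a proof of the performance guarantee directly
from the definition of a cluster. Viewing two sets in isolation is itself a
change of origin. After this change, the failure of the guarantee fixes the
signs of the terms in the assignment rule, and these signs force some point
to move. The duality theorem, the distance form of the rule, the
nonnegativity property and the characterization by average distances are no
longer needed.

Changing the origin of a kernel is a classical device \cite{BCR,Scholkopf},
and invariance properties of pairwise clustering costs were exploited in
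\cite{Roth}. A kernel with one fixed base point is used in \cite{FRV}, and
the invariance of the \kp\ algorithm under centering on the whole data set
is contained in \cite[Lemma 9]{Kplus}, where it serves another purpose. From
\cite{Kplus} we also keep the idea of averaging the stopping condition over
one set. What we have not seen before is the use of a separate origin for
each move and for each pair of sets, and the resulting sign argument.

\section{Clustering in a semi-metric space}

In this section, we recall the definitions from \cite{Ksets,Kplus} and state
the theorem. Let $\Omega=\{x_1,\ldots,x_n\}$ be the data set and let $g$ be
a symmetric real function on $\Omega\times\Omega$. For any bivariate
function $f$ and nonempty sets $S$ and $T$, write
\[
f(S,T)=\sum_{y\in S}\sum_{z\in T}f(y,z),\qquad
\bar f(S,T)=\frac{f(S,T)}{|S||T|}.
\]
A point $x$ is identified with the set $\{x\}$.

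\subsection{Semi-cohesion measures and clusters}

The symmetric function $g$ is a {\em semi-cohesion measure} if
$g(x,\Omega)=0$ for all $x$ and the associated distance
\begin{equation}\label{eq:d}
d(x,y)=\tfrac12 g(x,x)+\tfrac12 g(y,y)-g(x,y)
\end{equation}
is nonnegative. Note that $d(x,x)=0$. A nonempty set $S$ is a {\em cluster}
if $g(S,S)\ge0$. To view a subset $U$ in isolation, one keeps the distances
within $U$ and forms the semi-cohesion measure that they induce on $U$,
namely
\begin{equation}\label{eq:gU}
g_U(x,y)=\bar d(x,U)+\bar d(y,U)-\bar d(U,U)-d(x,y).
\end{equation}

\begin{definition}{\bf (Clusters in isolation)}
Two disjoint nonempty sets $A$ and $B$ are {\em clusters when viewed in
isolation} if $g_U(A,A)\ge0$ and $g_U(B,B)\ge0$ for $U=A\cup B$.
\end{definition}

\subsection{The \kp\ algorithm}

\begin{definition}{\bf ($\Delta$-distances \cite{Ksets,Kplus})}
The {\em $\Delta$-distance} from a point $x$ to a nonempty set $S$ is
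\begin{equation}\label{eq:delta}
\Delta(x,S)=g(x,x)-2\bar g(x,S)+\bar g(S,S),
\end{equation}
and the {\em adjusted $\Delta$-distance} is
\begin{equation}\label{eq:adj}
\Da(x,S)=
\begin{cases}
\frac{|S|}{|S|+1}\Delta(x,S), & x\notin S,\\[2pt]
\frac{|S|}{|S|-1}\Delta(x,S), & x\in S,\ |S|>1,\\[2pt]
-\infty, & S=\{x\}.
\end{cases}
\end{equation}
\end{definition}

The \kp\ algorithm is shown in Algorithm \ref{alg}. As in the proof in
\cite{Kplus}, a point moves only to a strictly closer set. (If moves on ties
were unrestricted, the algorithm could run forever on $g\equiv0$.) By the
last case of (\ref{eq:adj}), no set ever becomes empty.

\begin{algorithm}[t]
\KwIn{$\Omega$, a symmetric function $g$, and $K\le n$.}
\KwOut{A partition $S_1,\ldots,S_K$ of $\Omega$.}

{\bf (0)} Start from any partition into $K$ nonempty sets.

{\bf (1)} \For{$i=1,\ldots,n$}{
If the set containing $x_i$ does not minimize $\Da(x_i,S_k)$ over $k$, move
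$x_i$ to a set that does.}

{\bf (2)} If some point moved in (1), go back to (1).
\caption{The \kp\ Algorithm \cite{Kplus}}
\label{alg}
\end{algorithm}

The objective function, defined on partitions into $K$ nonempty sets, is
\begin{equation}\label{eq:R}
R=\sum_{k=1}^K\frac{g(S_k,S_k)}{|S_k|}.
\end{equation}
Such a partition is a {\em local optimum} if $R$ cannot be increased by
moving one point while keeping all the sets nonempty.

\begin{theorem}\label{thm}{\bf (\cite[Theorem 7]{Kplus})}
Let $g$ be symmetric.
\begin{description}
\item[(i)] Every move of Algorithm \ref{alg} increases $R$, and the
algorithm stops at a local optimum after finitely many iterations.
\item[(ii)] If $g$ is a semi-cohesion measure, then any two distinct output
sets are clusters when viewed in isolation.
\end{description}
\end{theorem}

We prove Theorem \ref{thm} in Appendix A. The only tool is Proposition
\ref{prop} below.

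\section{Moving the origin}

\subsection{Translates of a similarity measure}

\begin{definition}{\bf (Translate)}
A {\em translate} of $g$ is a function
\[
h(y,z)=g(y,z)+r(y)+r(z),
\]
where $r$ is any real function of one point.
\end{definition}

An inner product changes in this way when the origin is moved, which
explains the name. No inner product is assumed here.

\begin{proposition}\label{prop}
Replacing $g$ by a translate leaves $\Delta$ and $\Da$ unchanged, and
changes $R$ by a constant that does not depend on the partition.
\end{proposition}

To see this, let $\bar r(S)$ be the average of $r$ over $S$. The replacement
adds $\bar r(S)+\bar r(T)$ to $\bar g(S,T)$. Hence it adds
$2r(x)-2(r(x)+\bar r(S))+2\bar r(S)=0$ to (\ref{eq:delta}), and it adds
$\sum_k 2|S_k|\bar r(S_k)=2\sum_{y\in\Omega}r(y)$ to (\ref{eq:R}).

\subsection{An illustrating example}

The three-point space in \cite[Table I]{Kplus} shows how the sign argument
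works. There $d(x,y)=d(x,z)=1$ and $d(y,z)=6$. Take $A=\{y,z\}$ and
$B=\{x\}$. Then $g_U(A,A)=g_U(B,B)=-4/9$, so these sets are not clusters.
The diagonal of $g_U$ is negative on $B$, but on $A$ it has the average
$t=26/9\ge0$. This number separates the two $\Delta$-distances from a point
of $A$:
\[
\Delta(y,B)=2<t<3=\Delta(y,A).
\]
The adjusted values $1$ and $6$ are still separated by $t$, so the algorithm
cannot stop at this partition. In general, the same separation holds on
average over $A$.

\section{Conclusion}

In this paper, we proved both parts of the main theorem of \cite{Kplus},
under the original hypotheses, from one invariance property. The proof also
accounts for the factors in the adjusted $\Delta$-distance. For convergence,
they record the change of $1/|S|$ when $S$ loses or gains a point. For the
performance guarantee, all that matters is that one exceeds $1$ and the
other lies between $0$ and $1$.

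\section*{Appendix A}

This appendix contains the proof of Theorem \ref{thm}.

\medskip
\noindent (i) {\em The origin at the moving point.}
Consider moving a point $x$ from its set $A$, of size $a\ge2$, to another
set $B$, of size $b$. Let $R$ and $R'$ be the objective values before and
after the move. By Proposition \ref{prop}, we may compute $R'-R$ and $\Da$
with any translate $h$ of $g$. Take $r(y)=\frac12g(x,x)-g(x,y)$, so that
\[
h(x,y)=h(y,x)=0\quad\mbox{for all }y\in\Omega.
\]
Then $\Delta(x,S)=h(S,S)/|S|^2$, and the move changes none of the numerators
in (\ref{eq:R}). Only two denominators change, from $a$ to $a-1$ and from
$b$ to $b+1$. Thus,
\[
R'-R=\frac{h(A,A)}{a(a-1)}-\frac{h(B,B)}{b(b+1)}=\Da(x,A)-\Da(x,B).
\]
So every move made by the algorithm strictly increases $R$. There are
finitely many partitions, and hence the algorithm stops. When it does, the
right-hand side is nonpositive for every such $x$, $A$ and $B$, so the
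output is a local optimum.

\medskip
\noindent (ii) {\em The origin at the center of two sets.}
Let $A$ and $B$ be distinct output sets, $U=A\cup B$ and $h=g_U$. By
(\ref{eq:d}) and (\ref{eq:gU}), $h$ is the translate of $g$ on $U$ with
$r(y)=\bar d(y,U)-\frac12\bar d(U,U)-\frac12g(y,y)$. We may therefore
compute $\Delta$-distances within $U$ from $h$.

Summing (\ref{eq:gU}) over $y\in U$ gives $h(x,U)=0$, so
\begin{equation}\label{eq:signs}
h(A,A)=-h(A,B)=h(B,B).
\end{equation}
Summing (\ref{eq:gU}) along the diagonal gives
$\sum_{x\in U}h(x,x)=|U|\,\bar d(U,U)\ge0$. We can thus name the two sets so
that
\[
t=\frac1{|A|}\sum_{x\in A}h(x,x)\ge0.
\]

Suppose that the common value in (\ref{eq:signs}) is negative. Then
$|A|\ge2$, as otherwise $h(A,A)=t$. Averaging (\ref{eq:delta}) over
$x\in A$ and reading the signs from (\ref{eq:signs}), we get
\begin{align*}
\frac1{|A|}\sum_{x\in A}\Delta(x,A)&=t-\bar h(A,A)>t,\\
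\frac1{|A|}\sum_{x\in A}\Delta(x,B)&=t-2\bar h(A,B)+\bar h(B,B)<t.
\end{align*}
Passing from $\Delta$ to $\Da$ multiplies the first average by a factor
larger than $1$ and the second by a factor in $(0,1)$. Since $t\ge0$, the
first stays above $t$ and the second stays below $t$. Hence
$\Da(x,B)<\Da(x,A)$ for some $x\in A$, which is impossible once the
algorithm has stopped. Therefore $h(A,A)=h(B,B)\ge0$.
\hfill$\blacksquare$

\end{document}
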